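\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{How Much Regret? An Elementary Bound for Learned Matching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who pairs job seekers with caseworkers, or students with teachers, usually has to estimate the cost of each pairing before choosing an assignment. Hazard and Kitagawa (2025) bound the welfare regret of the policy that solves an entropy regularized transport problem with the estimated cost. Their argument goes through the dual problem and uniform bounds on its solutions. This paper proves their theorem in a few lines, without duality and without any description of the optimal policy. In a market of $n$ pairs, every feasible policy has density at most $n$ relative to random matching. If $n$ is below the exponential constant in the theorem, this gives the result, and otherwise the bias term alone exceeds the largest possible regret. The bound obtained is also stronger: the exponent is halved, the squared error term disappears, and the estimator need not be bounded. An example shows that the exponent cannot be lowered further.
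\end{abstract}

\section{Introduction}

In a job search assistance program, the chance that a job seeker finds work may depend on the caseworker she is given. An agency can learn this dependence from past matches and use it to form new ones. Since what it learns is subject to error, it needs a guarantee on how far the resulting assignment falls short of the best one.

\citet{HK} state such a guarantee for entropy regularized optimal transport (ROT). Suppose that $n$ pairs are to be formed, that the match cost $c$ and its estimate $\hat c$ take values in $[0,\bar c]$, and that the entropy penalty has weight $1/\eta$. Their Theorem 1 says that the regret of the estimated policy satisfies
\begin{equation}\label{eq:HK}
Re(\hat\pi_n^{ROT})\le e^{2\eta\bar c}\left(\|\hat c-c\|_{L^1}+\|\hat c-c\|_{L^2}^2\right)+\frac{\log n}{\eta}.
\end{equation}
The theorem has three parts. In the first, the norms refer to the empirical distribution of the individuals to be matched. The second averages over these individuals, and the third also averages over the training sample.

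This paper gives a direct proof of all three parts. It rests on the observation that \emph{the exponential factor in \eqref{eq:HK} need not be derived from the regularized solution}. The marginal constraints already confine the density of every policy, relative to random matching, to $[0,n]$. This yields the regret bound $n\|\hat c-c\|_{L^1}+(\log n)/\eta$. If $n\le e^{\eta\bar c}$, that bound implies \eqref{eq:HK}. If $n>e^{\eta\bar c}$, then $(\log n)/\eta>\bar c$, and \eqref{eq:HK} holds for every policy whatsoever.

The original argument introduces an oracle regularized policy, invokes strong duality, bounds the dual potentials, expands the dual objective in the cost, and uses the extreme points of the transport polytope. None of these steps is needed here, and the proof in Appendix \ref{app:proofs} cites no result on optimal transport. It also bypasses one intermediate inequality of the original argument that does not hold as stated (Section \ref{sec:dual}).

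\subsection{Related literature}

Regret analysis of learned policies goes back to \citet{Manski}, and \citet{KT} develop it for empirical welfare maximization. Splitting regret into an estimation error and an optimization error, as we do below, is the standard first step in that literature. For two-sided matching, the model, the policy and the bound \eqref{eq:HK} are due to \citet{HK}, who build on the regularized transport problem of \citet{Cuturi} and \citet{GS}. We know of no other earlier proof of \eqref{eq:HK}.

The bias term $(\log n)/\eta$ is classical. \citet[Proposition 1 and Lemma 4]{Weed} obtains it for a known cost by comparing the penalized solution with an unpenalized one, and attributes this comparison to \citet{FT} and \citet{AWR}. We use the same comparison. \citet[Proposition 3]{Weed} also shows, for a linear program on the simplex, that the penalized solution makes little progress until $\eta$ times the range of the cost is of the order of the log dimension. Our two cases are separated at a threshold of this kind.

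The effect of a change in the cost on entropic transport is studied by \citet[Proposition 3.12 and Lemma 4.5]{EN} and \citet[Theorem 1]{Keriven}. Lemma 4.5 of the former integrates the difference of two costs against the difference of two optimizers, as our decomposition does. For errors measured in $L^1$ or $L^2$, these works obtain exponential constants from bounds on the regularized optimizers or their potentials. \citet{HK} do the same, using a lemma from \citet{RS}. Those techniques give information on the regularized problem itself, which we do not recover. What we add is the case distinction that makes them unnecessary for \eqref{eq:HK}.

\section{Framework}

The setting is that of \citet{HK}. One side of the market has characteristics $X_1,\dots,X_n\in\mathcal X$, with empirical distribution $\mu_n$. The other has characteristics $W_1,\dots,W_n\in\mathcal W$, with empirical distribution $\nu_n$. The expected cost of pairing $i$ with $j$ is $c(X_i,W_j)$.

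A \emph{matching policy} is a nonnegative array $\pi=(\pi_{ij})_{i,j=1}^n$ in which every row and every column sums to $1/n$. The set of policies is $\Pi(\mu_n,\nu_n)$. For a function $h$ on $\mathcal X\times\mathcal W$, write
\[
\pi(h)=\sum_{i,j}\pi_{ij}\,h(X_i,W_j),\qquad
\|h\|_{L^1(\mu_n\otimes\nu_n)}=\frac1{n^2}\sum_{i,j}|h(X_i,W_j)|.
\]
Random matching, $\mu_n\otimes\nu_n$, is the policy with all entries equal to $1/n^2$. The density of $\pi$ relative to it is $p_{ij}=n^2\pi_{ij}$.\footnote{One may instead merge individuals with equal characteristics and view policies as measures on $\mathcal X\times\mathcal W$. The density at an atom is then $\pi(x,w)/(\mu_n(x)\nu_n(w))\le 1/\nu_n(w)\le n$, and the proofs below apply with averages over $(i,j)$ read as integrals against $\mu_n\otimes\nu_n$.} A planner who knew $c$ would choose
\[
\pi_n^*\in\arg\min_{\pi\in\Pi(\mu_n,\nu_n)}\pi(c).
\]

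\section{Estimation of optimal matching policies}

A training sample of size $N$ produces a real-valued estimate $\hat c$ of the cost function. How it does so plays no role. Given $\eta>0$, the estimated policy is
\begin{equation}\label{eq:ROT}
\hat\pi_n^{ROT}\in\arg\min_{\pi\in\Pi(\mu_n,\nu_n)}\left\{\pi(\hat c)+\frac1\eta KL(\pi)\right\},
\qquad KL(\pi)=\frac1{n^2}\sum_{i,j}p_{ij}\log p_{ij},
\end{equation}
where $0\log0=0$. Here $KL(\pi)$ is the Kullback--Leibler divergence of $\pi$ from $\mu_n\otimes\nu_n$. Both minima exist, since the objectives are continuous and the feasible set is compact. We allow $\eta=\infty$, the unregularized case, with $1/\infty=0$ and $e^\infty=\infty$.

Two expectations appear below. The first, $E_{P^n}$, holds $\hat c$ fixed and averages over $(X_1,\dots,X_n,W_1,\dots,W_n)\sim\mu^n\otimes\nu^n$, where $\mu$ and $\nu$ are the population distributions of the two sides. The second, $E_{P^N}$, averages over the training sample. As usual, $c$, $\hat c$ and the chosen minimizer are taken to be measurable.

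\section{Performance guarantee}

The regret of the estimated policy is $Re(\hat\pi_n^{ROT})=\hat\pi_n^{ROT}(c)-\pi_n^*(c)$. Adding and subtracting the estimated cost gives
\begin{equation}\label{eq:split}
Re(\hat\pi_n^{ROT})=\underbrace{(\hat\pi_n^{ROT}-\pi_n^*)(c-\hat c)}_{\text{estimation error}}
+\underbrace{(\hat\pi_n^{ROT}-\pi_n^*)(\hat c)}_{\text{optimization error}}.
\end{equation}
Both terms are controlled by the fact that densities lie in $[0,n]$.

\begin{Proposition}\label{prop:n}
For any real-valued $c$ and $\hat c$,
\[
Re(\hat\pi_n^{ROT})\le n\,\|\hat c-c\|_{L^1(\mu_n\otimes\nu_n)}+\frac{\log n}{\eta}.
\]
\end{Proposition}

To pass to a coefficient that does not grow with $n$, we need only the part of Assumption 1 of \citet{HK} that concerns the true cost.

\begin{Assumption}\label{ass:bounded}
There is $\bar c\in(0,\infty)$ such that $0\le c(x,w)\le\bar c$ for all $(x,w)$.
\end{Assumption}

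\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:bounded} hold, and put $K=\min\{n,e^{\eta\bar c}\}$. Then
\begin{align}
Re(\hat\pi_n^{ROT})&\le K\,\|\hat c-c\|_{L^1(\mu_n\otimes\nu_n)}+\frac{\log n}{\eta},\label{eq:b1}\\
E_{P^n}\big[Re(\hat\pi_n^{ROT})\big]&\le K\,\|\hat c-c\|_{L^1(\mu\otimes\nu)}+\frac{\log n}{\eta},\label{eq:b2}\\
E_{P^N}\Big[E_{P^n}\big[Re(\hat\pi_n^{ROT})\big]\Big]&\le K\,E_{P^N}\Big[\|\hat c-c\|_{L^1(\mu\otimes\nu)}\Big]+\frac{\log n}{\eta}.\label{eq:b3}
\end{align}
\end{Theorem}

Since $K\le e^{2\eta\bar c}$ and the squared $L^2$ error is nonnegative, \eqref{eq:b1}--\eqref{eq:b3} imply the three inequalities in Theorem 1 of \citet{HK}, numbered (31)--(33) there, for all $n$, $N$ and $\eta$. The gain can be large. Their calibrated simulations have $n=200$, $\bar c=1$ and $\eta\ge20$, so that $e^{2\eta\bar c}>10^{17}$ while $K=200$.

The proof also bears on the choice of $\eta$. The right side of \eqref{eq:b1} can improve on the trivial bound $\bar c$ only if $n<e^{\eta\bar c}$. In that range $K=n$, and the bound is nonincreasing in $\eta$. Regularization may well help computation, or regret in a given application, but these bounds do not show a statistical benefit from it. If the expected $L^1$ error is $O(N^{-\alpha})$ and $\eta\ge N^\alpha$, then \eqref{eq:b3} is $O(nN^{-\alpha})$. For fixed $n$, this improves on the rate $\log n/\log N$ that \citet{HK} draw from \eqref{eq:HK}.

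\section{Examples}

The two examples in this section are not used in the proof of Theorem \ref{thm:main}. In both, $\eta$ is finite.

\subsection{An example in which the estimate misses the best matches}

Take $X_i=i$, $W_j=j$, $c(x,w)=\bar c\,\mathbf 1\{x\ne w\}$ and $\hat c\equiv\bar c$. All policies have the same estimated cost, so \eqref{eq:ROT} selects random matching. Also $\pi_n^*(c)=0$. Hence the regret is $\bar c(1-1/n)$ and the $L^1$ error is $\bar c/n$. If \eqref{eq:b1} holds with a coefficient $A$ in place of $K$, then, writing $t=\eta\bar c$,
\[
A\ge n\left(1-\frac{\log n}{t}\right)-1.
\]
For fixed $n$, the right side tends to $n-1$ as $\eta\to\infty$. For $t\ge1$ and $n=\lfloor e^{t-1}\rfloor$, it is at least $n/t-1\ge e^{t-1}/(2t)-1$. So no coefficient of order $e^{\theta\eta\bar c}$ with $\theta<1$ is valid for all $n$. Restoring the squared $L^2$ term of \eqref{eq:HK} only divides these lower bounds by $1+\bar c$.

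\subsection{An example with constant costs}\label{sec:dual}

The argument of \citet{HK} uses the dual objective
\[
\Phi_n(c,f,g)=\mu_n(f)+\nu_n(g)-\frac1\eta(\mu_n\otimes\nu_n)\big(e^{\eta(f+g-c)}-1\big)
\]
and a maximizer $(\hat f_n,\hat g_n)$ of $\Phi_n(\hat c,\cdot,\cdot)$. Inequality (26) in their Proposition 1 states that
\[
\big|\Phi_n(\hat c,\hat f_n,\hat g_n)-\Phi_n(c,\hat f_n,\hat g_n)\big|\le e^{2\eta\bar c}\,\|\hat c-c\|^2_{L^2(\mu_n\otimes\nu_n)}.
\]
Take $c\equiv0$ and $\hat c\equiv\delta$, where $0<\delta<\min\{\bar c,e^{-2\eta\bar c}\}$. The maximizer under their normalization is $\hat f_n\equiv\delta$, $\hat g_n\equiv0$. The left side is then $(e^{\eta\delta}-1)/\eta\ge\delta$, and the right side is $e^{2\eta\bar c}\delta^2<\delta$. The reason is that the mean value expansion behind the inequality produces the first power of $\hat c-c$ rather than its square. Theorem \ref{thm:main} shows that their main theorem is nevertheless true with the constants they state.

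\section{Conclusion}

The regret bound of \citet{HK} follows from two facts: a matching policy has density at most $n$, and regret is at most $\bar c$. The same two facts give a smaller bound whose exponent is optimal. Two questions remain outside the scope of this paper. One is a lower bound on regret over all learning procedures. The other is to find conditions on the cost and its estimator under which regularization provably lowers regret.

\section*{Appendix}
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proposition \ref{prop:n}}

\begin{proof}
Each row of a policy $\pi$ sums to $1/n$, so its density satisfies $0\le p_{ij}\le n$. The $p_{ij}$ average to one, and averaging $p_{ij}-1\le p_{ij}\log p_{ij}\le p_{ij}\log n$ gives $0\le KL(\pi)\le\log n$.

Let $\hat p$ and $p^*$ be the densities of $\hat\pi_n^{ROT}$ and $\pi_n^*$. Both lie in $[0,n]$, so $|\hat p_{ij}-p^*_{ij}|\le n$ and
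\[
(\hat\pi_n^{ROT}-\pi_n^*)(c-\hat c)=\frac1{n^2}\sum_{i,j}(\hat p_{ij}-p^*_{ij})\,(c-\hat c)(X_i,W_j)\le n\,\|\hat c-c\|_{L^1(\mu_n\otimes\nu_n)}.
\]
Since $\pi_n^*$ is feasible in \eqref{eq:ROT},
\[
(\hat\pi_n^{ROT}-\pi_n^*)(\hat c)\le\frac{KL(\pi_n^*)-KL(\hat\pi_n^{ROT})}{\eta}\le\frac{\log n}{\eta}.
\]
By \eqref{eq:split}, the two left sides add up to the regret.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
If $n\le e^{\eta\bar c}$, then $K=n$ and \eqref{eq:b1} is Proposition \ref{prop:n}. If $n>e^{\eta\bar c}$, then Assumption \ref{ass:bounded} gives $Re(\hat\pi_n^{ROT})\le\bar c<(\log n)/\eta$, and \eqref{eq:b1} holds again.

Every pair $(X_i,W_j)$ has distribution $\mu\otimes\nu$, so $E_{P^n}\|\hat c-c\|_{L^1(\mu_n\otimes\nu_n)}=\|\hat c-c\|_{L^1(\mu\otimes\nu)}$. As $K$ is not random, applying $E_{P^n}$ to \eqref{eq:b1} gives \eqref{eq:b2}, and then applying $E_{P^N}$ gives \eqref{eq:b3}.
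\end{proof}

\end{document}
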